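# Phantom Molecules: An Error Floor and a Critical Sampling Interval for the Chemical Langevin Extended Kalman Filter near Extinction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Extended Kalman Filter (EKF) for a reaction network can take its process noise covariance from the Chemical Langevin Equation (CLE), evaluated at the current estimate. Dash and Dey gave an upper bound on the sampling interval $\delta$ for mean-square boundedness of this filter. We show that boundedness cannot be improved to convergence, even when the network is extinct and has no intrinsic noise. Under fast sampling, measurement noise sustains a phantom population inside the filter.

Suppose that negative estimates are handled by absolute values or by projection. For every stable first-order network without inflow, and every nonempty set of directly measured species, the time-averaged mean-square error after extinction is at least $c\,\delta^{2/3}$ for small $\delta$. For one species this order is attained. In that case we also find the critical sampling interval in the limit of large measurement variance: the filter converges above it and fails to converge below it. Truncating negative propensities does not restore accuracy. On a birth–death network with small $\delta$, each of the three rules is worse than ignoring the data by a factor that is unbounded as the inflow tends to zero.

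## 1 INTRODUCTION

The intrinsic noise of a biomolecular circuit is determined by its reaction kinetics, and the CLE gives its covariance as a function of the state [1]. This suggests a Kalman filter with no process noise to tune, in which the CLE covariance is evaluated at the latest estimate. Such filters were developed in [2], [3] and have recently been used inside a particle filter [4]. Their gain moves the estimate, and the estimate in turn sets the next gain.

Stability results for the EKF bound the error from above. Reif et al. [5] and Karvonen et al. [6] do so under bounds on the filter covariance. Mbouandi Njiasse et al. [7] treat state-dependent noise in a small-noise limit. The closest work is that of Dash and Dey [8], who study the CLE filter itself. For a contractive network and $\delta<\delta_{max}$, they state that the mean-square error decays exponentially to a constant floor $C_0$. They also report a claim from [9] that covariance updating gives the best linear unbiased estimator when compared with a fixed covariance.

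The negative results that we know of have other mechanisms. Krener's non-convergent EKF has a bistable drift [10], and Kelly, Majda and Tong make an ensemble filter diverge on a nonlinear model [11]. Qin and Wang find an overshoot in point-process filters after a long silence [12]. We know of no earlier lower bound on the floor of the CLE filter.

Extinction is the natural test of this floor. The true process noise is then zero, and for a stable linear network the Kalman filter with this correct covariance converges exponentially. It is also the case described by the hypotheses of [8] when they are read literally. The state is there confined to a compact invariant set. A nonzero Gaussian increment is unbounded, so all propensities vanish on that set, and contractivity reduces it to one absorbing state.

Estimates near extinction can be negative, so the filter needs a rule for them. We consider three usual rules: absolute value, projection and truncation. Our results are as follows.

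- Under the first two rules, extinct stable first-order networks with directly measured species have $C_0\ge c\,\delta^{2/3}$ for small $\delta$. Convergence also fails for smooth Lipschitz networks with a stable observable linearization, under a condition on the sensors (Theorem 1).
- For one extinct species and the same rules, the exponent $2/3$ is sharp and the filter reduces exactly to a scalar Markov chain. For large measurement variance $r$, the critical interval is asymptotically $\tau_*\theta^2/(\mu^3r)$ with $\tau_*\approx0.0363$. Here $\mu$ is the decay rate and $\theta$ is the noise rate per molecule. Convergence requires $\delta$ to be *above* this interval (Theorem 2).
- Under all three rules, on a birth–death network with fast sampling and rare inflow, the filter loses an unbounded factor to a constant estimate (Theorem 3).

These are low-copy-number effects. They do not contradict boundedness, but they limit how far it can be strengthened. Section 2 defines the filter, Section 3 proves the theorems, Section 4 gives examples and Section 5 concludes.

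## 2 SYSTEM DESCRIPTION AND DEFINITIONS

### 2.1 Dynamics of the network

Consider $n$ species and $m$ reactions, with stoichiometric matrix $V=[\nu_1,\dots,\nu_m]$ and propensity vector $\mathcal A=(a_1,\dots,a_m)^\top$. The prediction map and the measurements are

$$f(x)=x+\delta V\mathcal A(x),\qquad y_k=Cx_k+\sqrt r\,\xi_k. \tag{1}$$

The $\xi_k\sim\mathcal N(0,I_p)$ are independent of each other and of the signal. As in [8], the variance $r>0$ does not depend on $\delta$.

Unless specified, the signal $(x_k)$ is any random sequence in $[0,\infty)^n$. It may be the exact jump process sampled at times $k\delta$, or the discrete CLE with negative coordinates reset to zero. Let $\mathcal F_k$ be generated by the whole signal and $\xi_1,\dots,\xi_k$. We write $t_+=\max(t,0)$ and

$$\langle t_k\rangle=\liminf_{N\to\infty}\frac1N\sum_{k=1}^Nt_k .$$

### 2.2 State estimation with the CLE covariance

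From deterministic $\hat x_0\ge0$ and $P_0\succ0$, with $F_k=f'(\hat x_k)$, the filter computes

$$\begin{aligned}
\hat x_k^-&=f(\hat x_{k-1}),& P_k^-&=F_{k-1}P_{k-1}F_{k-1}^\top+Q_{k-1},\\
\hat x_k&=\hat x_k^-+K_k(y_k-C\hat x_k^-),& P_k&=(I-K_kC)P_k^-,
\end{aligned}\tag{2}$$

where $K_k=P_k^-C^\top(CP_k^-C^\top+rI)^{-1}$ and

$$Q_k=\delta\sum_j a_j(\hat x_k)\,\nu_j\nu_j^\top. \tag{3}$$

The error is $e_k=x_k-\hat x_k$. If a propensity is negative at $\hat x_k$, then (3) need not be a covariance. This case is not specified in [8], so we consider three rules.

- **Absolute value:** use $|a_j(\hat x_k)|$ in (3).
- **Projection:** do the same, and set negative coordinates of $\hat x_k$ to zero after each correction. For first-order networks the absolute values are then redundant.
- **Truncation:** use $a_j(\hat x_k)_+$ in (3), and change nothing else.

Projection is the clipped EKF discussed in [13]. Analogous rules for simulating square-root diffusions are compared in [14].

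## 3 LIMITS OF STOCHASTIC STABILITY

We use the stability notion of [8], but allow a zero floor and absorb the initial error into $C_1$.

**Definition 1:** *The error is exponentially bounded in mean square with floor $C_0\ge0$ if there are $C_1<\infty$ and $0<\gamma<1$ such that $E\|e_k\|^2\le C_1\gamma^k+C_0$ for all $k$.*

By Jensen's inequality and Fatou's lemma, an almost sure bound $\langle\|e_k\|\rangle\ge c>0$ gives $C_0\ge\langle E\|e_k\|^2\rangle\ge c^2$. A zero floor forces $e_k\to0$ almost surely.

**Assumption 1.** The network is first-order mass action. Each propensity is either a constant inflow rate or $\kappa_jx_i$ with $\kappa_j>0$, and a reaction can consume only its reactant. In $V\mathcal A(x)=Ax+b$, the matrix $A$ is Hurwitz. The sum of the inflow rates is denoted by $\beta$.

**Assumption 1′.** $\mathcal A$ is $C^1$ and globally Lipschitz, $\mathcal A(0)=0$, the matrix $A=V\mathcal A'(0)$ is Hurwitz, and $(A,C)$ is observable.

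**Assumption 2.** $C$ is nonzero with nonnegative entries. For each nonzero column $i$ of $C$, some reaction has $a_j(x)=\kappa_jx_i$ with $\kappa_j>0$ and $C\nu_j\ne0$.

Under Assumption 1, Assumption 2 holds whenever the rows of $C$ are coordinate vectors. Indeed, a Hurwitz matrix with nonnegative off-diagonal entries has a negative diagonal, so each species is consumed by some reaction. If also $\beta=0$, the jump process has exponentially decaying mean and becomes extinct almost surely.

### 3.1 The error floor

**Theorem 1:** *Use the absolute value or projection rule, and let Assumption 2 hold.*

*(a) Under Assumption 1 there are $c,\delta_0>0$, depending only on $V$, $C$, $r$ and the first-order rate constants, such that for every $\delta<\delta_0$, signal and initial condition,*

$$\big\langle\|\hat x_k\|+\|x_k\|\big\rangle\ge c\,\delta^{1/3}-\beta\quad\text{almost surely.} \tag{4}$$

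*In particular, if $\beta=0$ and $x_k\to0$ almost surely, then $\langle\|e_k\|\rangle\ge c\,\delta^{1/3}$ almost surely, and every floor satisfies $C_0\ge c^2\delta^{2/3}$.*

*(b) Under Assumption 1′ there is $\delta_0>0$ such that, if $\delta<\delta_0$ and $x_k\to0$ almost surely, then $\Pr(e_k\to0)=0$. In particular, the floor cannot be zero.*

The proof has four steps.

1. We measure changes in the covariance by log-determinants, a device familiar from least squares theory [15].
2. We show that the freely propagated output variance cannot concentrate on a small part of a time window.
3. We show that every window has a fixed chance of changing the covariance by a fixed factor, however small the covariance is, unless the signal is large.
4. We show that such frequent changes require a large estimate.

Put $F=I+\delta A$ and $L=\lceil\delta^{-2/3}\rceil$. Throughout, $\delta$ is small, so every $F_k$ is invertible and $P_k\succ0$. Constants in $O(\cdot)$ depend only on the network, $C$ and $r$, and not on the inflow rates.

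**Step 1:** Define

$$H=C/\sqrt r,\qquad z_k=H\hat x_k,\qquad d_k=H(\hat x_k^--\hat x_{k-1}),$$

$$\Sigma_k=HP_k^-H^\top,\qquad \Gamma_k=HP_kH^\top=\Sigma_k(I+\Sigma_k)^{-1}.$$

Since $H$ has nonnegative entries, projection can only increase $z_k$. Under both rules, coordinatewise,

$$z_k-z_{k-1}\ge\Gamma_k\xi_k+D_k,\qquad D_k=d_k+\Gamma_k(Hx_k-z_{k-1}-d_k). \tag{5}$$

Let $q_k=\operatorname{tr}(HQ_{k-1}H^\top)=\delta\sum_j|a_j(\hat x_{k-1})|\,\|H\nu_j\|^2$. Only reactions with $H\nu_j\neq0$ contribute to $d_k=\delta\sum_ja_j(\hat x_{k-1})H\nu_j$. Together with Assumption 2, this gives

$$\|d_k\|+\delta\|z_{k-1}\|=O(q_k). \tag{6}$$

Introduce the nonnegative, $\mathcal F_{k-1}$-measurable quantities

$$g_k=\log\frac{\det P_k^-}{\det(F_{k-1}P_{k-1}F_{k-1}^\top)},\qquad \ell_k=\log\frac{\det P_k^-}{\det P_k}=\log\det(I+\Sigma_k)\ge\operatorname{tr}\Gamma_k .$$

If $0\prec B\preceq B'$, then $B'\preceq(\det B'/\det B)B$, because all eigenvalues of $B^{-1}B'$ are at least one. Hence

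$$F_{k-1}P_{k-1}F_{k-1}^\top\preceq P_k^-\preceq e^{g_k}F_{k-1}P_{k-1}F_{k-1}^\top,\qquad e^{-\ell_k}P_k^-\preceq P_k\preceq P_k^-. \tag{7}$$

It follows that $Q_{k-1}\preceq(1-e^{-g_k})P_k^-\preceq g_ke^{\ell_k}P_k$, and so

$$q_k\le g_ke^{\ell_k}\operatorname{tr}\Gamma_k. \tag{8}$$

**Step 2:** We claim that there is $c_1$ such that, for small $\delta$ and all vectors $v,w$, the sequence $s_k=v^\top F^kw$ satisfies

$$\max_{0\le k\le3L}s_k^2\le\frac{c_1}{L}\sum_{L<k\le2L}s_k^2. \tag{9}$$

Put $\alpha_j=v^\top(L\delta A)^jw$, so that $s_k=\sum_j\binom kjL^{-j}\alpha_j$. By the Cayley–Hamilton theorem, $\alpha_{j+n}$ is a combination of $\alpha_j,\dots,\alpha_{j+n-1}$ with coefficients $O(L\delta)$, and $L\delta\to0$. If $\alpha_0,\dots,\alpha_{n-1}$ vanish, so does $s_k$. Otherwise normalize $\max_{j<n}|\alpha_j|=1$. By induction, $\sup_{j\ge n}|\alpha_j|=O(L\delta)$.

Since $\binom kjL^{-j}\le3^j/j!$ for $k\le 3L$,

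$$s_k=\sum_{j<n}\frac{\alpha_j}{j!}\Big(\frac kL\Big)^j+O(L\delta+1/L).$$

The polynomials on the right range over a compact set that excludes zero. They and their derivatives are uniformly bounded on $[0,3]$, and their $L^2[1,2]$ norms are bounded below. Comparing the Riemann sum with the integral proves (9).

**Step 3:** For $0<\varepsilon<1$, call the window $t<k\le t+3L$ *quiet* if

$$\sum_{k=t+1}^{t+3L}\big(g_k+\ell_k+L^{-1/2}\|x_k\|\big)\le\varepsilon. \tag{10}$$

In case (b), also require $\|\hat x_{k-1}\|\le\eta$ throughout the window. We will choose $\varepsilon$ independent of $\delta$, and $\eta=\eta(\delta)>0$, so that

$$\Pr(\text{the window is quiet}\mid\mathcal F_t)\le0.9. \tag{11}$$

Shift time so that $t=0$, and condition on $\mathcal F_0$. Let $B_k\in\mathcal F_{k-1}$ be the event that the quietness conditions hold with the window cut off at $k$. Put

$$\bar\Gamma_k=HF^kP_0(F^k)^\top H^\top,\qquad\sigma=\max_{0\le k\le3L}\operatorname{tr}\bar\Gamma_k>0.$$

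On $B_k$, (7) places $P_k$ between $e^{-\varepsilon}\Phi_kP_0\Phi_k^\top$ and $e^{\varepsilon}\Phi_kP_0\Phi_k^\top$, where $\Phi_k=F_{k-1}\cdots F_0$. In case (a), $\Phi_k=F^k$. In case (b), observability and $3L\ge n$ give $\sigma\ge c(\delta)\operatorname{tr}P_0$ with $c(\delta)>0$. By continuity of $f'$, we can then choose $\eta$, independently of $P_0$, so that $\|H\Phi_kP_0\Phi_k^\top H^\top-\bar\Gamma_k\|\le\varepsilon\sigma$ on $B_k$. In both cases,

$$\|\Gamma_k-\bar\Gamma_k\|=O(\varepsilon\sigma)\quad\text{on }B_k. \tag{12}$$

Apply (9) to each entry of $HF^kP_0^{1/2}$ and sum. This gives $\sum_{L<k\le2L}\operatorname{tr}\bar\Gamma_k\ge\sigma L/c_1$. By Cauchy–Schwarz, some $\mathcal F_0$-measurable index $i$ satisfies

$$\sum_{L<k\le2L}(\bar\Gamma_k)_{ii}^2\ge\zeta^2,\qquad\zeta=\frac{\sigma\sqrt L}{pc_1}. \tag{13}$$

Suppose that the window is quiet. For small $\varepsilon$, (12) gives $\sigma L/(2c_1)\le\sum\operatorname{tr}\Gamma_k\le\sum\ell_k\le1$, so $\sigma L=O(1)$. By (8), $\sum q_k=O(\varepsilon\sigma)$. Since $1/\delta\le L^{3/2}$, (6) yields

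$$\sum_{k=1}^{3L}\|d_k\|=O(\varepsilon\sigma),\qquad\sum_{k=0}^{3L-1}\|z_k\|=O(\varepsilon\sigma L^{3/2}).$$

Using $\|\Gamma_k\|=O(\sigma)$, $\sigma L=O(1)$ and (10), we obtain $\sum\|D_k\|=O(\varepsilon\sigma\sqrt L)$.

Sum coordinate $i$ of (5) over $l<k\le l+2L$, and average over $0\le l<L$. On a quiet window the result is

$$Z:=\sum_{k=1}^{3L}\omega_k(\Gamma_k\xi_k)_i\le\frac1L\sum_{k=0}^{3L-1}\|z_k\|+\sum_{k=1}^{3L}\|D_k\|=O(\varepsilon\zeta).$$

The weights $\omega_k\in[0,1]$ are deterministic and equal one for $L\le k\le2L$.

The variable $\bar Z=\sum_k\omega_k(\bar\Gamma_k\xi_k)_i$ is centered Gaussian, with variance at least $\zeta^2$ by (13). Thus $\Pr(\bar Z<\zeta)<0.85$. On a quiet window, $Z-\bar Z$ equals the martingale sum

$$\Delta=\sum_k\omega_k\mathbf 1_{B_k}\big((\Gamma_k-\bar\Gamma_k)\xi_k\big)_i,$$

and $E\Delta^2=O(\varepsilon^2\zeta^2)$ by (12). Fix $\varepsilon$ so small that $Z<\zeta/2$ on a quiet window and $\Pr(|\Delta|\ge\zeta/2)\le0.05$. A quiet window then requires $\bar Z<\zeta$ or $|\Delta|\ge\zeta/2$. This proves (11).

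**Step 4:** Divide time into consecutive windows. By (11) and the strong law for bounded martingale differences, the windows that are not quiet have lower density at least $0.1$ almost surely. In case (a), therefore,

$$\big\langle g_k+\ell_k+L^{-1/2}\|x_k\|\big\rangle\ge\frac{\varepsilon}{30L}. \tag{14}$$

Choose $W\succ0$ with $A^\top W+WA\prec0$ and $W\succeq H^\top H$. For small $\delta$, $F^\top WF\prec W$. The inequality $\log(1+t)\le t/\sqrt{1+t}$ for $t\ge0$ gives

$$\operatorname{tr}W(P_k^--P_k)\ge\operatorname{tr}\Sigma_k^2(I+\Sigma_k)^{-1}\ge\ell_k^2/p.$$

Consequently,

$$\operatorname{tr}WP_k+\ell_k^2/p\le\operatorname{tr}WP_{k-1}+O(\delta)\big(\|\hat x_{k-1}\|+\beta\big). \tag{15}$$

Since $\log|\det F_k|=O(\delta)$, the definitions of $g_k$ and $\ell_k$ also give

$$\sum_{k=1}^Ng_k=\sum_{k=1}^N\ell_k+\log\frac{\det P_N}{\det P_0}+O(N\delta). \tag{16}$$

Let $M=\langle\|\hat x_k\|+\|x_k\|\rangle+\beta$. We may assume that $M$ is finite, and we let $N\to\infty$ along a subsequence attaining this lower limit. Summing (15) shows that $\operatorname{tr}P_N$ grows at most linearly, so $\limsup N^{-1}\log\det P_N\le0$. By Cauchy–Schwarz it also shows that $\limsup N^{-1}\sum\ell_k=O(\sqrt{\delta M})$. Now (14) and (16) give

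$$\frac{\varepsilon}{30L}\le O\big(\sqrt{\delta M}+\delta+M/\sqrt L\big). \tag{17}$$

Since $L=\lceil\delta^{-2/3}\rceil$, this forces $M\ge c\,\delta^{1/3}$ for small $\delta$, which is (4).

In case (b), work on the event $\hat x_k\to0$. All late windows meet the extra quietness condition, so (14) holds almost surely on this event. Also $F_k\to F$, so (15) holds from some index on, with $\beta=0$. We obtain (17) with $M=0$, which is false for small $\delta$. The event therefore has probability zero. ∎

### 3.2 The critical sampling interval

Let $n=1$ and $C=1$, and let Assumption 1 hold with $\beta=0$. Put

$$\mu=-\sum_j\nu_j\kappa_j>0,\qquad\theta=\sum_j\nu_j^2\kappa_j,\qquad\rho=\frac{\theta}{\mu\sqrt r},\qquad\tau=\frac{\mu^3r\,\delta}{\theta^2}.$$

Thus $\tau$ is a dimensionless sampling interval. Let $U(s)=s^2-\frac23s^3$. Since $U(s)-U(2)=\frac13(2-s)(2s^2+s+2)$, the function

$$t\mapsto\int_0^\infty(s-2)\,e^{t(U(s)-U(2))}\,ds \tag{18}$$

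decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. Let $\tau_*$ be its zero. Numerically, $\tau_*\approx0.0363$.

**Theorem 2:** *In this setting let $x_k\equiv0$ and $0<\delta<1/\mu$, and use the absolute value or projection rule. Let $\lambda$ be the exponent defined in (21) below, which depends only on $\rho$, $\tau$ and the rule.*

*(a) If $\lambda<0$, Definition 1 holds with $C_0=0$. If $\lambda>0$, then $\langle|e_k|\rangle\ge r\lambda^2/(\theta\delta)$ almost surely.*

*(b) If $\tau\ge1$, then $\lambda<0$. If $\tau\le10^{-4}$ and $\rho\le1$, then $\lambda>0$.*

*(c) For every $\eta>0$ there is $\rho_0>0$ such that, when $\rho\le\rho_0$, we have $\lambda>0$ for $\tau\le\tau_*-\eta$ and $\lambda<0$ for $\tau\ge\tau_*+\eta$.*

*(d) If $\theta^2\delta^2\le r/8$, Definition 1 holds with $C_0=11(r\theta\delta)^{2/3}$.*

Part (d) shows that the exponent in Theorem 1 is optimal. The criterion in (a) is analogous to Nelson's criterion for GARCH recursions [16]. We first reduce the filter to a Markov chain and then prove the four parts in order.

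**Step 1:** Before any projection, the correction has the information form [17]

$$\frac1{P_k}=\frac1{P_k^-}+\frac1r,\qquad\frac{\hat x_k}{P_k}=\frac{\hat x_k^-}{P_k^-}+\frac{y_k}r. \tag{19}$$

Put $\epsilon=\mu\delta=\tau\rho^2$, $F=1-\epsilon$ and $s_k=\theta|\hat x_k|/(\mu P_k)$. Then $P_{k+1}^-=(F^2+\epsilon s_k)P_k$, and (19) becomes a closed recursion:

$$s_{k+1}=\phi\big(G(s_k)+\rho\,\xi_{k+1}'\big),\qquad G(s)=\frac{Fs}{F^2+\epsilon s}. \tag{20}$$

Here $\phi(t)=|t|$ for the absolute value rule and $\phi(t)=t_+$ for projection. The variables $\xi'_{k+1}=\operatorname{sgn}(\hat x_k)\xi_{k+1}$, with $\operatorname{sgn}0=1$, are independent standard Gaussians.

Since $0\le G<1/\epsilon$, the transition kernel dominates a fixed positive multiple of Lebesgue measure on $[0,1]$. By Doeblin's theorem [18], the chain has a unique invariant law $\pi$, converges to it in total variation uniformly in $s_0$, and obeys the strong law from every initial state. Define

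$$\lambda=\int\log(F^2+\epsilon s)\,\pi(ds). \tag{21}$$

**Step 2:** With $S_N=\sum_{k=0}^{N-1}\log(F^2+\epsilon s_k)$, we have

$$\log P_N=\log P_0+S_N-\sum_{k=1}^N\ell_k,\qquad P_N<r\quad(N\ge1).$$

If $\lambda>0$, the strong law gives $\langle\ell_k\rangle\ge\lambda$. As in (15), $r\ell_k^2\le P_{k-1}-P_k+\theta\delta|\hat x_{k-1}|$. Averaging and Jensen's inequality give the lower bound in (a).

Let $\lambda<0$. For $k\ge1$ we have $s_k\le1/\epsilon+\rho|\xi_k|$. Together with uniform convergence to $\pi$, this gives an integer $J$ such that $Y=\sum_{k=1}^J\log(F^2+\epsilon s_k)$ satisfies

$$\sup_{s_0}E(Y\mid s_0)\le-1,\qquad\sup_{s_0}E(Y^2e^{|Y|}\mid s_0)<\infty.$$

Hence $\sup_{s_0}E(e^{tY}\mid s_0)<1$ for some $t\in(0,1)$. By the Markov property, $Ee^{tS_N}$ decays geometrically. So does $EP_N^4$, because $P_N^4\le r^{4-t}P_0^te^{tS_N}$. Finally, $e_N^2=(\mu/\theta)^2s_N^2P_N^2$ and $Es_N^4$ is bounded. Cauchy–Schwarz completes (a).

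**Step 3:** Let $s\sim\pi$, let $\xi$ be an independent standard Gaussian, and put $X=G(s)+\rho\xi$. Then $\phi(X)\sim\pi$.

The function $G$ is increasing and concave, with $G(F)=G'(F)=F$. Therefore $\Psi(t)=(|t|-F)_+^2$ satisfies $\Psi(G(s))\le F^2\Psi(s)$. Also $\Psi\circ\phi\le\Psi$, and $\Psi'$ is 2-Lipschitz. Stationarity gives $E\Psi(s)\le F^2E\Psi(s)+\rho^2$, so

$$E(s-F)_+^2\le\frac{\rho^2}{1-F^2}<\frac1\tau. \tag{22}$$

If $\tau\ge1$, then $Es<F+1$, and Jensen's inequality gives $\lambda<\log(F^2+\epsilon(F+1))=0$.

For the other assertion of (b), let $g=\log(1+\epsilon s/F^2)$ and $\bar g=Eg/\epsilon$. Note that $G(s)\le g/\epsilon$ and $s\le e^gG(s)$. For $a>0$ take

$$\psi(t)=t_+^2-2(t-a)_+^2+(t-2a)_+^2.$$

This function is nondecreasing, vanishes for $t\le0$, and has $t\psi'(t)\le2a^2$. Thus $\psi(s)-\psi(G(s))\le2a^2g$. The heat equation and Markov's inequality give

$$\begin{aligned}E\big[\psi(X)-\psi(G(s))\big]&=\frac12\int_0^{\rho^2}E\psi''\big(G(s)+\sqrt v\,\xi\big)\,dv\\
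&\ge\int_0^{\rho^2}\Big(\frac12-2\Pr\big(G(s)+\sqrt v\,\xi>a\big)\Big)dv\ \ge\ \rho^2\Big(\frac12-\frac{2\bar g+\rho}a\Big).\end{aligned}$$

Since $E\psi(X)\le E\psi(\phi(X))=E\psi(s)$, we conclude that

$$\frac12\le\frac{2\bar g+\rho}{a}+2a^2\tau\bar g.$$

Suppose that $\tau\le10^{-4}$, $\rho\le1$ and $\lambda\le0$. From $\lambda=\epsilon\bar g+2\log F$ we get $\bar g\le2/F<2.001$. With $a=15$ the right side is less than $0.43$, a contradiction. This proves (b).

**Step 4:** If (c) fails, there is a sequence of counterexamples with $\rho\to0$. By (b), we may assume that $\tau\to\tau_0\in[10^{-4},1]$, where $|\tau_0-\tau_*|\ge\eta$. By (22), we may also assume that $\pi$ converges weakly to a probability law $\pi_0$. We now identify $\pi_0$.

Let $\psi$ be smooth and even, with $\psi(0)=0$ and $\psi'$ compactly supported. The function $G$ is increasing, and $G(s)-s=\epsilon s(1-s)+O(\epsilon^2)$ on bounded sets. Taylor's formula therefore gives

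$$\rho^{-2}E[\psi(X)-\psi(s)]\longrightarrow\int\Big(\tau_0s(1-s)\psi'(s)+\tfrac12\psi''(s)\Big)\pi_0(ds). \tag{23}$$

By stationarity, the left side is zero under the absolute value rule. Under projection it equals $\rho^{-2}E[\psi(X);X<0]$.

If $\psi$ vanishes near zero, the left side tends to zero under both rules, because $G\ge0$. The derivatives of these $\psi$ include all test functions on $(0,\infty)$. Hence $\pi_0'=\tau_0U'\pi_0$ there in the sense of distributions, and $\pi_0$ restricted to $(0,\infty)$ is a multiple of $e^{\tau_0U(s)}ds$.

To exclude an atom at zero, take $0\le\psi(t)\le t^2$ with equality near zero. The density contributes a multiple of $\int_0^\infty(e^{\tau_0U}\psi')'\,ds=0$ to (23), so the right side equals $\pi_0(\{0\})$. The quantity $\rho^{-2}E[\psi(X);X<0\mid s]$ is at most $1/2$, and it tends to zero uniformly for $s$ bounded away from zero. Thus $\pi_0(\{0\})\le\frac12\pi_0(\{0\})$, and there is no atom.

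The functions $\epsilon^{-1}\log(F^2+\epsilon s)$ converge locally uniformly to $s-2$, and for $\epsilon\le1/2$ their absolute values are at most $s+3$. By (22),

$$\lambda/\epsilon\to\int(s-2)\,\pi_0(ds).$$

By (18), this limit has the sign of $\tau_*-\tau_0$. This contradicts the choice of the sequence and proves (c).

**Step 5:** Put $h=\theta\delta/\sqrt r$ and $a=h^{2/3}\le1/2$. Write $z=\hat x_k/\sqrt r$ and $\Gamma=P_k/r$, and use primes for time $k+1$. Then

$$\Sigma'=F^2\Gamma+h|z|,\qquad\Gamma'=\frac{\Sigma'}{1+\Sigma'},\qquad|z'|\le|(1-\Gamma')Fz+\Gamma'\xi_{k+1}|.$$

The identity $(1-\Gamma')^2/\Gamma'=1/\Sigma'-(1-\Gamma')$ shows that $\Lambda=z^2+az^2/\Gamma+2\Gamma$ satisfies

$$E(\Lambda'\mid\mathcal F_k)\le(1-a)z^2+\frac{az^2}{\Gamma+h|z|}+\big[(2+a)\Gamma'+\Gamma'^2\big].$$

The middle term is at most $(1-a/2)az^2/\Gamma+h|z|/2$. This follows from $1/(1+a)\le1-a/2$ when $h|z|\ge a\Gamma$, and from $a^2z^2/\Gamma\le h|z|$ otherwise. Since $\Sigma'\ge\Gamma'+\Gamma'^2$, the bracket is at most

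$$(2-a)\Sigma'+2a\Gamma'-(1-a)\Gamma'^2\le(2-a)\Gamma+2h|z|+2a^2.$$

Combining these bounds and using $h^2=a^3$,

$$E(\Lambda'\mid\mathcal F_k)\le\Big(1-\frac a2\Big)\Lambda-\frac a2z^2+\frac52h|z|+2a^2\le\Big(1-\frac a2\Big)\Lambda+\frac{41}8a^2.$$

Iteration gives $Ee_k^2\le r\Lambda_0(1-a/2)^k+11ra$. Since $ra=(r\theta\delta)^{2/3}$, this proves (d). ∎

### 3.3 Comparison with a constant estimate

Theorems 1 and 2 do not cover truncation, under which a negative estimate generates no process noise. A rare inflow produces a large relative error under that rule too.

**Theorem 3:** *Consider $\emptyset\to X$ at rate $\beta$ and $X\to\emptyset$ at rate $\mu$ per molecule, with $C=1$. Let the signal be the stationary jump process, and fix $\mu,r,\alpha>0$. There is $\delta_0>0$ such that, for each $\delta<\delta_0$ and all sufficiently small $\beta>0$, each of the three rules gives*

$$\langle Ee_k^2\rangle\ge\beta^\alpha.$$

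The signal is Poisson with mean $\beta/\mu$, so the constant estimate $\beta/\mu$ is unbiased and has mean-square error $\beta/\mu$. For $\alpha<1$, the filter loses a factor of at least $\mu\beta^{\alpha-1}$ to it. On data from the network itself, the filter can therefore be arbitrarily worse than the best linear unbiased estimator.

For the absolute value and projection rules, (4) and Fatou's lemma give $\langle E|e_k|\rangle\ge c\,\delta^{1/3}-\beta-2\beta/\mu$, which suffices. For truncation we show that the covariance can double with high probability, repeat the doubling, and count how often this happens.

**Step 1:** Put $F=1-\mu\delta$, $h=\mu\delta/\sqrt r$, $u_k=\sqrt r\,\hat x_k/P_k$, and now $L=\lceil h^{-2/3}\rceil$. The signal and the inflow are nonnegative, so (19) gives

$$u_{k+1}\ge F^{-1}e^{-g_{k+1}}u_k+\xi_{k+1},\qquad e^{g_{k+1}}\ge1+h(u_k)_+. \tag{24}$$

We claim that there is an integer $M$ with the following property for all small $\delta$, uniformly in $\beta$, the signal and the starting state. If $u_0\ge0$, then with probability at least $2^{-\alpha/2}$ some $t\le ML$ satisfies

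$$u_t\ge0\quad\text{and}\quad g_1+\dots+g_t\ge\log8. \tag{25}$$

Let $v_k=F^ku_k$ and $S_k=\sum_{j=1}^kF^j\xi_j$. By (24), $v_{k+1}\ge e^{-g_{k+1}}v_k+S_{k+1}-S_k$. Induction gives $v_k\ge S_k-\max_{0\le j\le k}S_j$. Thus $u_k\ge0$ at every record time, that is, whenever $S_k$ equals its running maximum.

Call a record time $l$ *good* if $S_{l+j}-S_l<3\sqrt L$ for $0\le j\le2L$, and $S_{l+j}-S_l>2\sqrt L$ for $L\le j\le2L$. At a good time,

$$g_{l+1}+\dots+g_{l+2L}\ge\log(3/2). \tag{26}$$

Suppose otherwise. Iteration gives $v_{l+j}\ge\sum_{i=1}^j\omega_i(S_{l+i}-S_{l+i-1})$, with $2/3\le\omega_1\le\dots\le\omega_j=1$. For $L\le j\le2L$, summation by parts yields $v_{l+j}\ge2\sqrt L-\frac13\cdot3\sqrt L$, and hence $u_{l+j}\ge\sqrt L$. By (24), the left side of (26) is then at least $L\log(1+h\sqrt L)\ge\log2$, a contradiction.

Since $(3/2)^6>8$, it suffices to find six good times with disjoint windows, followed by a record time, within $ML$ steps. Represent $S_k=\sqrt L\,B(t_k)$, where $B$ is Brownian motion and $t_k=L^{-1}\sum_{j=1}^kF^{2j}$. As $\delta\to0$, we have $t_k-k/L\to0$ uniformly for $k\le ML$.

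Let $T_1$ be the hitting time of $1$ by $B$, and let $T_{i+1}$ be the hitting time of $1+\max_{[0,T_i+3]}B$. Let $E_i$ be the event that $B(T_i+t)-B(T_i)$ is below $3$ on $[0,2]$ and above $2$ on $[1,2]$. By the strong Markov property, these events are independent and have the same positive probability. For large $M$, with probability greater than $2^{-\alpha/2}$, there is therefore an $I$ such that $T_I<M-1$ and six of $E_1,\dots,E_{I-1}$ occur.

On such a path, for $i\le I$ let $l_i$ maximize $S_k$ over $k\le ML$ with $t_k\le T_i$. Each $l_i$ is a record time. Also $l_i/L\to T_i$, because $B$ has its unique maximum on $[0,T_i]$ at $T_i$. By continuity, for small $\delta$ six of these times are good, and their windows are disjoint and end before $l_I$. Fatou's lemma proves the claim.

**Step 2:** Take $\delta$ small enough that $F^{2ML}\ge1/2$, and put $\kappa=1/(2ML)$. End a successful cycle at the first $t\le ML$ satisfying (25). If $K_k\le\kappa$ throughout the cycle, then

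$$P_t=P_0F^{2t}e^{g_1+\dots+g_t}\prod_{k=1}^t(1-K_k)\ge2P_0.$$

For $\delta\beta\le r$, the covariance lies in $[\delta\beta/2,r)$ at all positive times. It cannot double $J=\lceil\log_2(2r/(\delta\beta))\rceil$ times in succession. Apply Step 1 at the successive ends of cycles. Starting from any positive stopping time at which the estimate is nonnegative, the gain exceeds $\kappa$ within $JML$ steps with conditional probability at least $2^{-\alpha J/2}$.

**Step 3:** Let $D$ be the least positive integer with $F^D\le\delta\beta$, and fix a time $t\ge1$. If $\hat x_t\le-1$, then $e_t^2\ge1$.

If $\hat x_t>-1$, continue an auxiliary filter from time $t$ with $Q\equiv\delta\beta$. It agrees with the actual filter up to the first time that the estimate is nonnegative. Given $\mathcal F_t$, its gains $\tilde K_k$ are deterministic and its estimates are Gaussian. Their means satisfy $m_k\ge(1-\tilde K_k)(Fm_{k-1}+\delta\beta)$. Thus $m_{t+j}\ge-F^j$, and

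$$m_{t+D}\ge(1-\tilde K_{t+D})(\delta\beta-F^D)\ge0.$$

With conditional probability at least $1/2$, the actual estimate is therefore nonnegative at some time in $[t,t+D]$.

Finally, $E(e_k^2\mid\mathcal F_{k-1})\ge rK_k^2$. With $N_0=D+JML+1$, the two cases and Step 2 give

$$\sum_{k=t}^{t+N_0-1}Ee_k^2\ge\min\big\{1,\ \tfrac12r\kappa^2\,2^{-\alpha J/2}\big\}.$$

For fixed $\delta$, the right side is at least a constant times $\beta^{\alpha/2}$, while $N_0$ is at most a constant times $\log(1/\beta)$. The time average exceeds $\beta^\alpha$ for small $\beta$. ∎

## 4 EXAMPLES

The examples use the absolute value or projection rule.

**Protein decay.** Take $X\to\emptyset$ with $x_k\equiv0$, so that $\theta=\mu$. In the notation of [8], $L_f=1-\mu\delta$ and $L_a=\mu$, and the compact invariant set $\{0\}$ allows $C_A=0$. The sampling condition (20) of [8] becomes

$$3\mu^2\delta^2/r<1-(1-\mu\delta)^2.$$

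For $r\ge3$ it admits every $\delta<1/\mu$. By Theorem 2, for large $r$ a transition occurs inside this range, at $\delta\sim\tau_*/(\mu r)$.

The simulation in [8] uses the degradation rate $0.01$, $r=10$ and $\delta=0.001$. For protein decay these values give $\tau=10^{-4}$ and $\rho^2=0.1$. By Theorem 2(a) and (b), the estimate almost surely fails to converge. With $\delta=10$, the same filter converges exponentially in mean square.

**Two proteins and one sensor.** Let two species decay at the same rate $\mu$, with $C=[1\ \ 1]$ and $x_k\equiv0$. Let $w$ be a positive vector with $w_1+w_2=1$, and start from $\hat x_0=w$ and $P_0=\operatorname{diag}(w)$. Write $(\tilde x_k,\tilde P_k)$ for the one-species filter started from $(1,1)$ on the same data.

If $\hat x_k=\tilde x_kw$, then $Q_kC^\top=\delta\mu|\tilde x_k|w$. Induction in (2) therefore gives

$$\hat x_k=\tilde x_kw,\qquad P_kC^\top=\tilde P_kw.$$

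Two runs with $w\ne w'$ differ by $\tilde x_k(w-w')$, whose norm has a positive time average when $\lambda>0$. The phantom keeps the composition of the initial guess forever.

**Gene expression with the gene removed.** Set the gene copy number to zero in the four-species example of [8]. Cut off its bimolecular propensity smoothly outside a neighborhood of the physical states that the system can reach, so that it is globally Lipschitz. In the coordinates $(P_{tot}-P_o,\ T,\ R_{tot}-R_i,\ X)$, all propensities vanish at the origin, and

$$A=\begin{bmatrix}-k_{up}-k_{tx}&0&0&0\\ k_{tx}&-k_{br}R_{tot}-d_T&k_{ur}+k_{tl}&0\\ 0&k_{br}R_{tot}&-k_{ur}-k_{tl}&0\\ 0&0&k_{tl}&-d_X\end{bmatrix}.$$

This matrix is block triangular. Its middle block has negative trace and determinant $d_T(k_{ur}+k_{tl})>0$, so $A$ is Hurwitz. The sensors measure $T$ and $X$. The fourth row then determines the third coordinate, and the second row determines the first, so $(A,C)$ is observable. The two degradation reactions give Assumption 2.

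By Theorem 1(b), for all small $\delta$ the estimate almost surely fails to converge when the circuit becomes extinct.

## 5 CONCLUSION

Evaluating the CLE covariance at the estimate creates a feedback loop that measurement noise alone can sustain. With absolute values or projection, extinct stable first-order networks satisfying the sensor condition have a mean-square floor of at least $c\,\delta^{2/3}$ for small $\delta$. One species attains this order. For one species and large measurement variance, convergence requires a lower bound on the sampling interval, and we have found its asymptotic constant. On a birth–death network with rare inflow and fast sampling, all three rules can be arbitrarily worse than ignoring the data.

We have not treated the critical case $\lambda=0$, the size of the floor for nonlinear networks, or a matching upper bound with hidden species.
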